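\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\TSS}{\mathrm{TSS}}
\title{An Integral Test for Almost Sure Consistency of High Dimensional Bayesian Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Yang and Womack studied a modified Zellner--Siow prior combined with a Poisson prior on model size, and identified $n/\log n$ as the limiting growth rate of the true model. We ask what this procedure does along a single data stream, as observations and covariates accumulate. Does it ever stop making false discoveries? For correlated Gaussian covariates, polynomial in number, and a true model of size $s_n$, we show under regularity conditions that the posterior probability of the true model tends to one almost surely if and only if $\sqrt{s_n\log n/n}$ is summable along $n=2^k$. For $s_n\sim n/(\log n)^\gamma$ there are three regimes. No stream is consistent when $\gamma\le2$, and consistency is almost sure when $\gamma>3$. In between, the procedure is consistent in probability, yet infinitely many irrelevant covariates reach inclusion probability arbitrarily close to one. We prove a strong law for the number of these false discoveries and, when their number is finite, we find the tail of the time of the last one. Both results have exact constants, which do not involve the correlations.
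\end{abstract}

\section{Introduction}
Consider a Gaussian regression that is refitted whenever an observation arrives. At stage $n$ the analyst has $n$ responses and the first $p_n$ covariates of an infinite list, and
\begin{equation}\label{model}
\bm y=\alpha\bm 1+X\beta_n+\bm\xi_n,\qquad \bm\xi_n\sim N(0,\sigma_n^2I_n).
\end{equation}
The next stage adds a row and possibly some columns, and leaves the old data unchanged. Covariates that have not yet been measured are part of the error. The true model $M_{T_n}$ is given by the support $T_n$ of $\beta_n$, and its size $s_n$ grows with $n$.

In high dimensions, Bayesian selection consistency usually means that $\Pr(M_{T_n}\mid\bm y)\to1$ in probability \cite{CSV,NH,YWJ,Ros}. Yang and Womack \cite{YW} consider this property for a mixture of $g$-priors \cite{Liang,MG} and the Poisson model prior of \cite{WTF}. They point out that the Bayes factor of a model with $c$ extraneous covariates behaves like a multiple of $\exp(\chi^2_c/2)$, which has no mean. Treating these variables as independent, they obtain a stable law of index one for the average Bayes factor. Such a heavy tail suggests a question that convergence in probability cannot answer. A very large Bayes factor is unlikely at any given stage, but the analyst sees every stage. Does the posterior eventually stay on the true model?

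For a fixed number of covariates, almost sure selection is governed by the law of the iterated logarithm. This gives the Hannan--Quinn penalty \cite{HQ}; see \cite{RW,Suz} for regression and \cite{GvH} for order estimation without an upper bound. Bai, Fujikoshi and Hu \cite{BFH} give conditions for strong consistency of AIC, BIC and $C_p$ in high dimensional multivariate regression. These results concern the optimizer of a criterion, whereas a posterior probability involves the sum over all models. When the prior leaves a large enough polynomial margin, bounds at fixed $n$ such as those of \cite{YWJ,Ros} can simply be summed over $n$. The Poisson prior leaves no such margin. The closest estimate to ours is due to Rossell \cite{Ros}, who bounds the expected posterior probability of an overfitted model at fixed $n$ with only a logarithmic loss. We know of no earlier necessary and sufficient condition for almost sure posterior concentration in growing dimension, and of no earlier count of the false discoveries along a path.

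This paper gives both. The condition is the convergence of a series, in the spirit of the Kolmogorov--Erd\H{o}s test for a random walk, and the partial sums of the series count the false discoveries. We allow $p_n\gg n$, keep all models with up to $n-3$ covariates, and do not treat the Bayes factors as independent. Section 2 states the priors, the assumptions and the test. Section 3 gives the two limit laws for false discoveries. Section 4 concludes, and Section 5 contains the proofs.

\subsection{Notation}
We write $\Pr(\cdot\mid\bm y)$ for the posterior at stage $n$ and $\PP$ for the law of the stream. A bold letter denotes the vector of the first $n$ copies of a variable. For a model $M_A$, $\RSS_A$ is the residual sum of squares, $\TSS=\RSS_\emptyset$, and $1-R_A^2=\RSS_A/\TSS$. Every model has an intercept, which is not counted in $|A|$. The \emph{null} covariates at stage $n$ form the set $\cN_n=\{1,\dots,p_n\}\setminus T_n$, of size $m_n$. The letter $C$ denotes constants that may change from line to line but do not depend on the stage or the model. Estimates are meant for large $n$, and we often drop the subscript $n$.

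\section{Main results}
\subsection{Mixture of $g$-priors and the Bayes factor}
Let $a=|A|\le n-3$. The intercept and the logarithm of the error variance have flat priors. The coefficients have Zellner's $g$-prior, and $1/g$ has the beta-prime distribution with parameters $1/2$ and $(n-a-2)/2$. Integration gives the closed form \cite{MG}
\begin{equation}\label{BF}
BF_{A:0}=\frac{\Gamma(\frac{a+1}2)\Gamma(\frac{n-a-1}2)}{\Gamma(\frac12)\Gamma(\frac{n-1}2)}\,(1-R_A^2)^{-(n-a-2)/2}.
\end{equation}
Ratios of these are the Bayes factors of \cite{YW}, when model size there is read as including the intercept.

\subsection{Model prior}
The model size is Poisson with rate $\lambda_n$, truncated at $\min(p_n,n-3)$, and models of equal size are equally likely. Thus $\pi(M_A)\propto\lambda_n^a(p_n-a)!$. The rate is constant in \cite{YW}, and we allow it to vary. Put
\[
O_A=\frac{\Pr(M_A\mid\bm y)}{\Pr(M_{T_n}\mid\bm y)},\qquad
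\mu_n=\lambda_n\sqrt{\frac{s_n\log n}{n}} .
\]

\subsection{Assumptions}
The rows of the stream are independent copies of a jointly Gaussian sequence $(y,x_1,x_2,\dots)$, and $p_n$ is nondecreasing. Since \eqref{BF} is invariant under changes of location and scale, we take all these variables to have mean zero and variance one. Let $\beta_n$, $\xi_n$ and $\sigma_n^2$ be the coefficient vector, the residual and the residual variance of the population regression of $y$ on $x_1,\dots,x_{p_n}$. Then \eqref{model} holds exactly at every stage.

\begin{assumption}[Design]\label{A1}
For some $\zeta>0$ and every $p$, all eigenvalues of the covariance matrix of $(x_1,\dots,x_p)$ are at least $\zeta$.
\end{assumption}

\begin{assumption}[Mean structure]\label{A2}
There is a set $T\subset\mathbb N$ such that, for every $p$, the regression of $y$ on $x_1,\dots,x_p$ has support $T\cap\{1,\dots,p\}$. Moreover $\sigma^2=\lim\sigma_n^2>0$.
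\end{assumption}

\begin{assumption}[Growth rates]\label{A3}
(i) The sequences $s_n$, $m_n$ and $\lambda_n$ are regularly varying. The index $\kappa$ of $m_n$ is positive and the index of $\lambda_n$ is nonnegative. (ii) We have $s_n\to\infty$, $s_n=o(n/\log^2n)$ and $\sum_n\mu_n^2/n<\infty$.
\end{assumption}

\begin{assumption}[Minimum signal]\label{A4}
For large $n$, $\min_{j\in T_n}\beta_{n,j}^2\ge C_0\log n/n$, where $C_0$ is a sufficiently large constant depending only on $\zeta$ and $\kappa$.
\end{assumption}

For $j\notin T$, let $w_j$ be the residual of $x_j$ on $(x_k:k\in T,\ k<j)$, scaled to have variance one. Let $\rho_{ij}=\EE\, w_iw_j$.

\begin{assumption}[Dependence among null covariates]\label{A5}
$\sup_{i\notin T}\sum_{j\notin T}\rho_{ij}^2<\infty$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} says that a covariate does not change its status when others are added. Assumption \ref{A5} holds if the eigenvalues in Assumption \ref{A1} are also bounded above, and it is not used to prove consistency. We do not impose the condition of \cite{YW} that the projected errors be $O(\sqrt{\log\log n})$. Assumption \ref{A3} implies
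\[
\mu_n\to0,\qquad \mu_n\ge n^{-1/2-o(1)},\qquad \lambda_n=o(\sqrt n).
\]
For bounded $\lambda_n$, the next proposition shows that the series condition in Assumption \ref{A3}(ii) is unavoidable, and that it follows from Assumption \ref{A4}.
\end{remark}

\subsection{Result}
The rate $n/\log n$ of \cite{YW} refers to a triangular array, in which all coefficients may shrink as $n$ grows. On a single stream, each new covariate must explain a part of the variance that is still unexplained. This costs a second logarithm.

\begin{proposition}\label{P1}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3}(i) hold, that $\lambda_n$ is bounded, and that $s_n\le n/2$ for large $n$. If $\Pr(M_{T_n}\mid\bm y)\to1$ in probability, or if Assumption \ref{A4} holds, then
\begin{equation}\label{ell2}
\sum_n\frac{s_n\log n}{n^2}<\infty .
\end{equation}
\end{proposition}
\begin{proof}See Section \ref{sec:P1}.\end{proof}

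\begin{remark}\label{exist}
Conversely, let $s_n$ and $m_n$ be nondecreasing integer sequences that satisfy Assumption \ref{A3} and \eqref{ell2}. Take independent covariates, and give a true covariate that enters at stage $n$ the coefficient $(C_0\log n/n)^{1/2}$. By \eqref{ell2}, the squared coefficients have sum less than $1/2$ once $s_n$ is set to zero on a long enough initial segment. The resulting stream satisfies all five assumptions.
\end{remark}

Condition \eqref{ell2} says that $\sqrt{s_n\log n/n}$ is square summable along $n=2^k$. For constant $\lambda_n$, our main theorem says that almost sure consistency holds exactly when it is summable.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A4}, $\Pr(M_{T_n}\mid\bm y)\to1$ in probability. Furthermore:
\begin{itemize}
\item[(a)] If $\sum_n\mu_n/n<\infty$, then $\Pr(M_{T_n}\mid\bm y)\to1$ almost surely.
\item[(b)] If $\sum_n\mu_n/n=\infty$ and Assumption \ref{A5} holds, then almost surely
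\[
\liminf_{n\to\infty}\Pr(M_{T_n}\mid\bm y)=0,\qquad \limsup_{n\to\infty}\Pr(M_{T_n}\mid\bm y)=1 .
\]
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{sec:T}.\end{proof}

The failure in (b) can be repaired without knowing $s_n$, and the test tells us how much extra penalty is needed.

\begin{corollary}
Let $\lambda_n=(\log n)^{-b}$ with $b\ge0$. The procedure is almost surely consistent on every stream satisfying Assumptions \ref{A1}--\ref{A4} if and only if $b>1/2$.
\end{corollary}
\begin{proof}
If $b>1/2$, then $\sum\lambda_n^2/n<\infty$, so \eqref{ell2} and the Cauchy--Schwarz inequality give $\sum\mu_n/n<\infty$. If $b\le1/2$, use Remark \ref{exist} with $s_n\sim n/(\log n\log\log n)^2$. Then \eqref{ell2} holds and $\sum\mu_n/n=\infty$.
\end{proof}

\section{Limit laws for false discoveries}
Let $I_j(n)=\Pr(j\in A\mid\bm y)/\Pr(j\notin A\mid\bm y)$ be the posterior inclusion odds of covariate $j$ at stage $n$. For $x>0$, define
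\begin{align*}
D_N(x)&=\#\{j:\ j\in\cN_n\text{ and }I_j(n)>x\text{ for some }n\le N\},\\
L(x)&=\sup\{n:\ I_j(n)>x\text{ for some }j\in\cN_n\},
\end{align*}
with $\sup\emptyset=0$. These are the number of distinct false discoveries up to stage $N$ and the time of the last false discovery. The value $x=1$ corresponds to the median probability model. For large $n$, put
\begin{equation}\label{nu}
q_n=\frac{\lambda_n\sigma}{m_n}\sqrt{\frac{s_n}n},\qquad
\nu_n=\frac{\lambda_n\sigma}{n}\sqrt{\frac{s_n\log(1/q_n)}{\pi n}} .
\end{equation}
The sequence $q_n$ is regularly varying with index at most $-\kappa$. Hence $\log(1/q_n)\asymp\log n$ and $\nu_n\asymp\mu_n/n$.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A5} hold, and fix $x>0$.
\begin{itemize}
\item[(a)] If $\sum\nu_n=\infty$, then $\displaystyle D_N(x)\sim\frac1x\sum_{n\le N}\nu_n$ almost surely.
\item[(b)] If $\sum\nu_n<\infty$, then $\displaystyle\PP\{L(x)\ge N\}\sim\frac1x\sum_{n\ge N}\nu_n$.
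\end{itemize}
Part (b) with $x=1$ also holds for the last stage at which the highest probability model differs from $M_{T_n}$.
\end{theorem}
\begin{proof}See Section \ref{sec:T}.\end{proof}

In case (a), $D_N(x)/D_N(1)\to1/x$. So the largest odds attained by the falsely discovered covariates have a limiting empirical distribution, which is Pareto with index one. The tail behind the stable law of \cite{YW} can therefore be seen on a single path. In case (b), $\PP\{L(x)\ge N\}\ge N^{-1/2-o(1)}$. The false discoveries stop, but the expected time of the last one is infinite.

\begin{corollary}
Let $\lambda_n=\lambda$ and $s_n\sim tn/(\log n)^\gamma$ with $t,\gamma>0$, and suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3}(i) hold. If $\gamma\le2$, the procedure is not consistent in probability. If $\gamma>2$ and Assumptions \ref{A4} and \ref{A5} hold, it is consistent in probability, and with $K_0=\lambda\sigma\sqrt{t\kappa/\pi}$,
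\[
\begin{array}{ll}
D_N(x)\sim\dfrac{2K_0}{(3-\gamma)x}(\log N)^{(3-\gamma)/2}\ \text{ almost surely}&\text{if }2<\gamma<3,\\[3mm]
D_N(x)\sim\dfrac{K_0}x\log\log N\ \text{ almost surely}&\text{if }\gamma=3,\\[3mm]
\PP\{L(x)\ge N\}\sim\dfrac{2K_0}{(\gamma-3)x}(\log N)^{-(\gamma-3)/2}&\text{if }\gamma>3.
\end{array}
\]
\end{corollary}
\begin{proof}
Condition \eqref{ell2} holds exactly when $\gamma>2$, and $\nu_n\sim K_0n^{-1}(\log n)^{(1-\gamma)/2}$. Apply Proposition \ref{P1} and the two theorems.
\end{proof}

\section{Conclusion}
Along a data stream, the procedure has two thresholds for the size of the true model, $n/\log^2n$ for consistency in probability and $n/\log^3n$ for almost sure consistency. Between them, the posterior is very likely to be correct at any given late stage, and is nevertheless certain to put almost all its mass on wrong models infinitely often. A Poisson rate of $(\log n)^{-b}$ with $b>1/2$ removes this regime.

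We have used Gaussian covariates, which keep \eqref{model} correctly specified at every stage, and we have not optimized $C_0$. Without Assumption \ref{A5}, our series condition is still sufficient, but we do not claim that it is necessary. Designs with strong common factors would be the next case to examine.

\section{Appendix}
\subsection{Preliminaries}
We use the following standard results.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite{Ver}. If $(U_i,U_i')$, $i\le d$, are i.i.d.\ centered Gaussian pairs whose standard deviations have product at most $v$, then
\[
\PP\Big\{\Big|\sum_iU_iU_i'-d\,\EE U_1U_1'\Big|\ge dt\Big\}\le2\exp\{-d\min(t/v,t^2/v^2)/C\}.
\]
\item \emph{Ville's inequality.} A nonnegative martingale exceeds one with probability at most its mean.
\item \emph{Slepian's inequality} \cite{AT}. Of two centered Gaussian vectors with equal variances, one with entrywise larger covariances is no more likely to exceed given thresholds in some coordinate.
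\item \emph{The Borell--TIS inequality} \cite{AT}. If a centered Gaussian process has variances at most $v$ and expected supremum $M<\infty$, its supremum exceeds $u>M$ with probability at most $\exp\{-(u-M)^2/(2v)\}$.
\item \emph{Pickands' theorem} \cite{Pic}, \cite[Ch.~12]{LLR}. Let $U$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|t|/2}$, and let $\varphi$ be the standard normal density. For fixed $h>0$, $\PP\{\sup_{[0,h]}U>u\}\sim\frac h2u\varphi(u)$ as $u\to\infty$.
\item \emph{Hypercontractivity} \cite{Nel}. If $f=\sum_lf_l$ is the Hermite expansion of a function of a standard Gaussian sequence and $0<\rho<1$, then $\sum_l\rho^l\|f_l\|_2^2\le\|f\|_{1+\rho}^2$.
\end{itemize}
We also use that a ball of radius $t$ in $\mathbb R^c$ has volume at most $(2\pi et^2/c)^{c/2}$, with $0^0=1$. Put $\rho_0=1-\zeta/2$.

\begin{lemma}\label{L1}
The family $(w_j)_{j\notin T}$ is independent of $(y,(x_k)_{k\in T})$. Its finite correlation matrices have eigenvalues at least $\zeta$. In particular, $|\rho_{ij}|\le\rho_0$ for $i\ne j$.
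\end{lemma}
\begin{proof}
For $k\in T$, let $v_k$ be the residual of $x_k$ on the earlier members of $T$. By Assumption \ref{A2}, the regressions of $y$ on the first $k$ and the first $k-1$ covariates differ by a nonzero multiple of $v_k$. This difference is orthogonal to $x_1,\dots,x_{k-1}$, so $v_k\perp w_j$ for $j<k$. For $j>k$ the same holds by the definition of $w_j$. Hence $w_j$ is orthogonal to all true covariates. It is orthogonal to $y$ too, because $y$ is a combination of true covariates plus a residual orthogonal to $x_1,\dots,x_j$. Finally, the coefficient of a null $x_j$ in $\sum_ib_iw_i$ has modulus at least $|b_j|$, so this sum has variance at least $\zeta\|b\|^2$.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}\label{sec:P1}
Write $d_0=n-1-s$ from now on. We first show that consistency implies
\begin{equation}\label{bmin}
\liminf_{n\to\infty}\frac n{\log n}\min_{j\in T_n}\beta_{n,j}^2>0 .
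\end{equation}
Otherwise, along a subsequence, some $j\in T_n$ has $n\beta_{n,j}^2=o(\log n)$. Let $A=T_n\setminus\{j\}$. By \eqref{BF} and $s\le n/2$,
\[
O_A\ge \frac mC\Big(\frac{\RSS_{T_n}}{\RSS_A}\Big)^{d_0/2}\ge\frac mC\exp\Big\{-\frac{d_0(\RSS_A-\RSS_{T_n})}{2\RSS_{T_n}}\Big\}.
\]
Here $\RSS_{T_n}/d_0\to\sigma^2$ in probability, and $\RSS_A-\RSS_{T_n}\le2\beta_{n,j}^2\|\bm x_j\|^2+2\chi_1^2=o_{\PP}(\log n)$. So $O_A\to\infty$ in probability along the subsequence, a contradiction.

Thus \eqref{bmin} holds under either hypothesis. The variable $\xi_n-\xi_{2n}$ has variance $\sigma_n^2-\sigma_{2n}^2$. It is a combination of covariates in which each $j\in T_{2n}\setminus T_n$ has coefficient $\beta_{2n,j}$. Assumption \ref{A1} and \eqref{bmin} give
\[
(s_{2n}-s_n)\log n/n\le C(\sigma_n^2-\sigma_{2n}^2).
\]
Hence $\sum_k(s_{2^k}-s_{2^{k-1}})k2^{-k}<\infty$. Since $\sum_{l\ge k}l2^{-l}\le4k2^{-k}$, we get $\sum_ls_{2^l}l2^{-l}<\infty$, which is \eqref{ell2}.\qed

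\medskip
Assumptions \ref{A1}--\ref{A4} are in force for the rest of the paper.

\subsection{Underfitted and large models}
The prior penalty for a null covariate only just offsets the number of ways to choose it. We therefore need a test against the omission of true covariates that does not depend on which nulls replace them. We follow the testing method of Schwartz \cite{Sch}, with a score direction of the kind used in debiasing \cite{ZZ}.

\begin{lemma}\label{L2}
With probability at least $1-n^{-3}$, the models with $A\not\supset T_n$ or $|A\setminus T_n|>\log n$ have total odds $\sum O_A\le1/n$.
\end{lemma}
\begin{proof}
Write $K=T_n\setminus A$, $S=A\setminus T_n$, $k=|K|$, $c=|S|$, $d=d_0+k$ and $r=d-c=n-a-1\ge2$.

\emph{Step 1: a likelihood ratio.} Project the data onto the orthogonal complement of the intercept and the columns in $T_n\setminus K$, using an orthonormal basis that depends only on those columns. This gives $\tilde y=\tilde X\beta+\tilde\xi$ in $\mathbb R^d$. The rows of $\tilde X$ are i.i.d.\ $N(0,\Sigma)$, where $\Sigma\succeq\zeta I$ is the conditional covariance of the remaining covariates, and $\tilde\xi\sim N(0,\sigma_n^2I_d)$ is independent of $\tilde X$. The vector $\beta$ is supported on $K$ and $\beta'\Sigma\beta\le1$. So $b=\|\beta\|^2$ satisfies $C_0k\log n/n\le b\le1/\zeta$.

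For $\theta$ supported on $S$ and $\tau>0$, let $Q_{\theta,\tau}$ be the law under which $\tilde X$ is as before and $\tilde y\mid\tilde X\sim N(\tilde X\theta,\tau^2I_d)$. Let $\mathcal L_{\theta,\tau}$ be this conditional density and $\mathcal L_*$ the true one, both evaluated at $\tilde y$. Direct integration gives
\[
J:=\iint\mathcal L_{\theta,\tau}\,d\theta\,d\tau=(8\pi)^{-1/2}\det(\tilde X_S'\tilde X_S)^{-1/2}\,\Gamma(\tfrac{r-1}2)\,(\pi\RSS_A)^{-(r-1)/2}.
\]
Since $\|\tilde\xi\|^2\ge\RSS_{T_n}$, Stirling's formula gives
\[
\mathcal L_*\le C^{k+1}\sup_\tau\,(2\pi\tau^2)^{-(d_0-1)/2}e^{-\RSS_{T_n}/(2\tau^2)}\le C^{k+1}\,\Gamma(\tfrac{d_0}2)\,(\pi\RSS_{T_n})^{-(d_0-1)/2}.
\]
Substituting both in \eqref{BF},
\[
O_A\le C^{k+1}\sqrt n\,\lambda^{c-k}\frac{(m+k-c)!}{m!}\,\frac{\Gamma(\frac{a+1}2)}{\Gamma(\frac{s+1}2)}\,(\pi\TSS)^{(k-c)/2}\det(\tilde X_S'\tilde X_S)^{1/2}\frac J{\mathcal L_*}.
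\]
The gamma ratio is at most $2(s+c)^{c/2}$. Let $G$ be the event that $n/2\le\TSS\le2n$, $\|\bm\xi_n\|^2\le2n$, and $\|\bm x_j\|^2\le2n$ for all $j\le p$. Its complement is exponentially unlikely. On $G$, Hadamard's inequality gives
\begin{equation}\label{LR}
O_A\le n^{C_1(k+1)}(C\lambda)^c(s+c)^{c/2}\,\frac{(m-c)!}{m!}\,\frac J{\mathcal L_*},
\end{equation}
where $C_1$ depends only on $\kappa$.

\emph{Step 2: tests.} Put $\Psi=\tilde X'(\tilde y-\tilde X\beta)$. Let $G_A$ be the event that
\begin{itemize}
\item[(i)] $\|\tilde y\|^2\le2n$;
\item[(ii)] $|\beta'\Sigma^{-1}\Psi|\le db/2$;
\item[(iii)] $(h'\Psi)^2\le C_2(c+k)\,(n\log n)\,h'\Sigma h$ for all $h$ supported on $K\cup S$.
\end{itemize}
Condition (i) holds on $G$. Condition (ii) depends on $A$ only through $K$, and is trivial for $K=\emptyset$. Since $\beta'\Sigma^{-1}\beta\le b/\zeta$, Bernstein's inequality shows that it fails with probability at most $2e^{-c_1nb}\le2n^{-c_1C_0k}$. Here and below $c_1>0$ depends only on $\zeta$. There are at most $n^k$ sets $K$ of size $k$. For (iii), conditionally on $\tilde\xi$ the supremum of $(h'\Psi)^2/h'\Sigma h$ has law $\|\tilde\xi\|^2\chi^2_{c+k}$, and at most $p^l$ models have $c+k=l$. So for large $C_0$ and $C_2$, the events $G$ and $G_A$ hold for all $A\ne T_n$ with probability at least $1-n^{-4}$.

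\emph{Step 3: the tests under $Q_{\theta,\tau}$.} Under this law $\tilde y\sim N(0,vI_d)$, with $v=\tau^2+\theta'\Sigma\theta$. Put $v_0=4e^3$. For $v>v_0$, condition (i) has probability at most $(4e/v)^{d/2}$, because $d\ge n/2$. Integrate in polar coordinates in $(\Sigma_{SS}^{1/2}\theta_S,\tau)\in\mathbb R^{c+1}$. As $d-c\ge2$, this region contributes at most $C^{c+1}c^{-c/2}e^{-d}$ to $\iint Q_{\theta,\tau}(G_A)\,d\theta\,d\tau$.

Now let $v\le v_0$ and $h=\theta-\beta$. The entries of $\tilde y-\tilde X\beta$ have variance at most $2v_0+2$, and $\Psi$ has mean $d\Sigma h$. So $\beta'\Sigma^{-1}\Psi$ has mean $-db$, and (ii) has probability at most $2e^{-c_1nb}$. Also $h'\Sigma h\ge\zeta(\|\theta\|^2+b)$. If $\|\theta\|^2\ge C_3(c+k)\log n/n$ with $C_3$ large, then (iii) forces $h'\Psi$ to be at most half its mean. This has probability at most $2e^{-c_1n(\|\theta\|^2+b)}$. The remaining $\theta$ form a ball of volume at most $e^{k/2}(C\log n/n)^{c/2}$. Altogether,
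\[
\EE\Big[\frac J{\mathcal L_*};G_A\Big]=\iint Q_{\theta,\tau}(G_A)\,d\theta\,d\tau\le C^{c+k+1}\Big\{n^{-c_1C_0k}\Big(\frac{\log n}n\Big)^{c/2}+c^{-c/2}e^{-d}\Big\}.
\]

\emph{Step 4: summation.} We have $(s+c)^{c/2}\le(2sc)^{c/2}$ and $(s+c)^{c/2}c^{-c/2}\le e^{s/2}$. By \eqref{LR}, the sum of $\EE[O_A;G\cap G_A]$ over the models with given $k$ and $c$ is at most
\[
n^{(C_1+2)(k+1)}\Big\{n^{-c_1C_0k}\frac{(C\mu_n\sqrt c)^c}{c!}+e^{s/2-d}\frac{(C\lambda)^c}{c!}\Big\}.
\]
The second terms sum to at most $e^{-n/3}$, since $k\le s$ and $s\log n+\lambda=o(n)$. For large $C_0$, the first terms with $k\ge1$ sum to at most $n^{-6}$. Those with $k=0$ and $c>\log n$ sum to less than any negative power of $n$. The total is at most $n^{-5}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Overfitted models}
For a set $S$ of $c$ null covariates, let $W_S$ be the $n\times c$ matrix whose rows are the copies of the whitened vector $\big((\rho_{ij})_{i,j\in S}\big)^{-1/2}(w_j)_{j\in S}$. Define
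\[
z_S(n)=\frac{W_S'\bm\xi_n}{\|\bm\xi_n\|},\qquad V_S(n)=q_n^c\exp\{\|z_S(n)\|^2/2\},
\]
and write $z_j$ and $V_j$ when $S=\{j\}$.

\begin{lemma}\label{L3}
There are events $E_n$ with $\PP(E_n^c)\le n^{-3}$ on which, uniformly in $j\in\cN_n$ and in $S\subset\cN_n$ with $1\le c=|S|\le\log n$,
\[
\|z_S\|^2\le Cc\log n,\qquad O_{T_n\cup\{j\}}=(1+o(1))V_j,\qquad O_{T_n\cup S}\le(C\sqrt c)^c\,V_S .
\]
\end{lemma}
\begin{proof}
Let $\bm e=\bm\xi_n/\sigma_n$, and let $H$ be the projection of rank $s+1$ for the true model. By Lemma \ref{L1}, $H$, $\bm e$ and the family $(\bm w_j)$ are independent. Let $E_n$ be the event that, for all $i,j\in\cN_n$, each of
\[
\bm w_i'\bm w_j,\quad \bm w_i'(I-H)\bm w_j,\quad \bm w_j'\bm e,\quad \|\bm e\|^2,\quad \|(I-H)\bm e\|^2,\quad \TSS
\]
is within $C\sqrt{n\log n}$ of its mean, and $|\bm w_j'H\bm e|^2\le C(s+\log n)\log n$. Bernstein's inequality gives $\PP(E_n^c)\le n^{-3}$. On $E_n$, the eigenvalue bound in Lemma \ref{L1} gives $\|z_S\|^2\le Cc\log n$ and, in operator norm,
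\begin{equation}\label{gram}
W_S'W_S=n\{I+O(n^{-2/5})\},\qquad W_S'(I-H)W_S=d_0\{I+O(n^{-2/5})\}.
\end{equation}
Since $s=o(n/\log^2n)$, we also have $\|W_S'H\bm e\|^2=o(cn/\log n)$. Adding $W_S$ to the true model gives the same column space as adding $X_S$. So $\varrho=1-\RSS_{T_n\cup S}/\RSS_{T_n}$ satisfies
\[
d_0\varrho=\{1+O(n^{-2/5})\}\,\|W_S'(I-H)\bm e\|^2/d_0=\|z_S\|^2+o(c).
\]
By \eqref{BF},
\[
O_{T_n\cup S}=\lambda^c\frac{(m-c)!}{m!}\cdot\frac{\Gamma(\frac{s+c+1}2)\Gamma(\frac{d_0-c}2)}{\Gamma(\frac{s+1}2)\Gamma(\frac{d_0}2)}\cdot\Big(\frac{\RSS_{T_n}}{\TSS}\Big)^{c/2}(1-\varrho)^{-(d_0-c-1)/2}.
\]
The last factor is $\exp\{\|z_S\|^2/2+o(c)\}$, and $\RSS_{T_n}/\TSS\to\sigma^2$. The gamma factor is at most $(Csc/n)^{c/2}$, and for $c=1$ it is asymptotic to $\sqrt{s/n}$.
\end{proof}

Although $\exp\{\|z_S\|^2/2\}$ has no mean, the next lemma lets us treat it as if its mean were $(C\log n)^{|S|/2}$, simultaneously over a doubling of the sample size. The proof uses Robbins' method of mixtures \cite{Rob}, with a martingale that survives the arrival of new true covariates.

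\begin{lemma}\label{L4}
Let $v_S\ge0$ be constants indexed by the nonempty sets $S\subset\cN_{2N}$. The probability that, for some $n\in[N,2N]$, the event $E_n$ holds and
\[
\sum_{S\subset\cN_n,\ 1\le|S|\le\log n}v_S\exp\{\|z_S(n)\|^2/2\}>1
\]
is at most $\sum_Sv_S(C\log N)^{|S|/2}$.
\end{lemma}
\begin{proof}
Only sets with $c=|S|\le\log(2N)$ matter. For $\theta,w\in\mathbb R^c$ with $\|\theta\|<1$, and $t\in\mathbb R$, let
\[
f_\theta(w,t)=(1-\|\theta\|^2)^{-1/2}\exp\Big\{\frac{t^2}2-\frac{(t-\theta'w)^2}{2(1-\|\theta\|^2)}\Big\}.
\]
As a function of $w$, this is the density of $N(\theta t,I-\theta\theta')$ relative to $N(0,I)$. Consequently $\EE f_\theta(w,\rho t+\sqrt{1-\rho^2}Z)=f_{\rho\theta}(w,t)$ for $Z\sim N(0,1)$ and $0\le\rho\le1$.

Let $\epsilon$ be the $L^2$ limit of $\xi_n/\sigma$. It is standard normal, is independent of all covariates, and has correlation $\sigma/\sigma_n$ with $\xi_n$. Let $\mathcal F_n$ be generated by the first $n$ copies of $y$, of the covariates in $T_n$, and of all the $w_j$. These $\sigma$-fields increase. Write $W_{S,i}$ for the $i$th whitened row. For $n\le2N$, the identity above gives
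\[
\Lambda_{S,\theta}(n):=\EE\Big[\prod_{i\le2N}f_\theta(W_{S,i},\epsilon_i)\,\Big|\,\mathcal F_n\Big]=\prod_{i\le n}f_\vartheta(W_{S,i},e_i),\qquad\vartheta=\theta\sigma/\sigma_n,
\]
where $\bm e=\bm\xi_n/\sigma_n$. Let $M_S(n)$ be the integral of $\Lambda_{S,\theta}(n)$ over the ball $\|\theta\|^2\le C_4c\log N/N$. It is a nonnegative martingale with mean at most $(C\log N/N)^{c/2}$.

On $E_n$, for $S\subset\cN_n$ with $c\le\log n$, \eqref{gram} gives uniformly on this ball
\begin{align*}
\log\Lambda_{S,\theta}(n)&=-\frac n2\log(1-\|\vartheta\|^2)+\frac{2\vartheta'W_S'\bm e-\|\vartheta\|^2\|\bm e\|^2-\|W_S\vartheta\|^2}{2(1-\|\vartheta\|^2)}\\
&=\tfrac12\|z_S\|^2-\tfrac12\|z_S-\sqrt n\,\vartheta\|^2+o(1).
\end{align*}
For large $C_4$, the ball contains $\{\theta:\|z_S-\sqrt n\vartheta\|^2\le c\}$, which has volume at least $n^{-c/2}$. Hence $\exp\{\|z_S\|^2/2\}\le(CN)^{c/2}M_S(n)$. Apply Ville's inequality to $\sum_Sv_S(CN)^{|S|/2}M_S(n)$.
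\end{proof}

Let $Y_n=\sum_{j\in\cN_n}V_j(n)$ and $Y_n^*=\max_{j\in\cN_n}V_j(n)$. Let $\Delta_n$ be the total odds of all models other than $T_n$ and the models $T_n\cup\{j\}$, $j\in\cN_n$. The next lemma shows that false discoveries come one at a time.

\begin{lemma}\label{L5}
There is $\delta>0$ such that, for every $\eta>0$ and large $N$, with maxima over $n\in[N,2N]$:
\begin{itemize}
\item[(a)] $\PP\{\max Y_n>\eta\}\le C_\eta\mu_N$;
\item[(b)] $\PP\{\max\Delta_n>\eta\}\le C_\eta\mu_N^2$;
\item[(c)] under Assumption \ref{A5}, $\PP\{\max(Y_n-Y_n^*)>\eta\}\le C_\eta(\mu_N^2+\mu_NN^{-\delta})$.
\end{itemize}
\end{lemma}
\begin{proof}
The exceptional events of Lemmas \ref{L2} and \ref{L3} have total probability $O(N^{-2})=O(\mu_N^2)$, and we discard them. By regular variation, $q_n\le Cq_N$ and $m_{2N}q_N\sqrt{\log N}\le C\mu_N$. For $l=1,2$, Lemma \ref{L4} shows that $\sum_{l\le|S|\le\log n}(C\sqrt{|S|})^{|S|}V_S(n)$ exceeds $\eta$ for some $n\in[N,2N]$ with probability at most
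\begin{equation}\label{order}
\frac1\eta\sum_{c\ge l}\frac{(C\mu_N\sqrt c)^c}{c!}\le C_\eta\mu_N^l .
\end{equation}
With Lemmas \ref{L2} and \ref{L3}, this proves (a) and (b).

For (c), call $i\ne j$ \emph{close} if $|\rho_{ij}|>1/\log N$. By Assumption \ref{A5}, each index is close to at most $C\log^2N$ others. For every pair,
\[
\|z_{\{i,j\}}\|^2\ge(z_i^2+z_j^2)/(1+|\rho_{ij}|).
\]
If the pair is not close, this gives $V_iV_j\le CV_{\{i,j\}}$, because $z_i^2+z_j^2\le C\log N$. If it is close and $\min(V_i,V_j)>(\log N)^{-3}$, it gives
\[
\exp\{\|z_{\{i,j\}}\|^2/2\}>(Cq_N\log^3N)^{-2/(1+\rho_0)}.
\]
By Lemma \ref{L4}, the latter happens for some close pair and some $n$ with probability at most
\[
Cm_N\log^3N\,(q_N\log^3N)^{2/(1+\rho_0)}\le\mu_NN^{-\delta}.
\]
Otherwise,
\[
Y_n(Y_n-Y_n^*)\le\sum_{i\ne j}V_iV_j\le C\sum_{|S|=2}V_S+\frac{CY_n}{\log N}.
\]
For large $N$, the inequality $Y_n-Y_n^*>\eta$ then forces $\sum_{|S|=2}V_S\ge\eta^2/C$. Now use \eqref{order} with $l=2$.
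\end{proof}

\subsection{Crossing probabilities}
Fix $x>0$. Then $V_j(n)>x$ exactly when $|z_j(n)|>u_n$, where $u_n^2=2\log(x/q_n)$. Put $\psi_n=u_n\varphi(u_n)$. This sequence is regularly varying with a negative index $-\kappa'$, and by \eqref{nu},
\begin{equation}\label{intensity}
m_n\psi_n/n\sim\nu_n/x .
\end{equation}
Let $\cG$ be generated by all copies of $y$ and of the true covariates. By Lemma \ref{L1}, given $\cG$ the sequence $(z_j(n))_n$ is centered Gaussian with unit variances, and its law does not depend on $j$. Define
\[
P(N,N')=\PP\{|z_j(n)|>u_n\text{ for some }n\in[N,N']\mid\cG\}.
\]

\begin{lemma}\label{L6}
There are increasing events $\cA_N\in\cG$, with $\PP(\cA_N^c)=O(N^{-2})$, on which
\[
P(N,N')=\sum_{n=N}^{N'}\frac{\psi_n}n+o(\psi_N).
\]
The error bound is deterministic and uniform in $N\le N'\le\infty$.
\end{lemma}
\begin{proof}
Let $t_n=\log(n/\sigma_n^2)$. For $n\le n'$, the conditional covariance of $z_j(n)$ and $z_j(n')$ is $\sum_{i\le n}\xi_{n,i}\xi_{n',i}/(\|\bm\xi_n\|\|\bm\xi_{n'}\|)$, where $\bm\xi_{n'}$ has $n'$ entries. Let $\cA_N$ be the event that this is within $n^{-1/3}$ of $e^{-(t_{n'}-t_n)/2}$ whenever $N\le n\le n'\le n^2$. Since $\EE\,\xi_n\xi_{n'}=\sigma_{n'}^2$, Bernstein's inequality gives $\PP(\cA_N^c)=O(N^{-2})$.

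It suffices to treat $N'=\lfloor RN\rfloor$ for each fixed $R>1$. Indeed, $P(N,N')$ is monotone in $N'$, and $\psi_N^{-1}\sum_{N\le n\le RN}\psi_n/n$ tends to the continuous function $(1-R^{-\kappa'})/\kappa'$. This gives uniformity for bounded $R$. The case $R=2$, summed over successive doublings, shows that the stages beyond $RN$ contribute at most $CR^{-\kappa'/2}\psi_N$ to either side.

\emph{Step 1: comparison.} Consider the vectors $(z_j(n),-z_j(n))_n$ and $(U(t_n),-U(t_n))_n$ for $n\in[N,RN]$, where $U$ is the process in Pickands' theorem. On $\cA_N$, their covariances differ by at most $N^{-1/3}$. Add a common $N(0,N^{-1/3})$ variable to all coordinates of one vector, and independent such variables to the coordinates of the other. Slepian's inequality then applies, and the two roles can be exchanged. Outside an event of probability $o(\psi_N)$, all added variables are smaller than $N^{-1/7}$ in modulus. A shift of $u_n$ by $2N^{-1/7}$ multiplies $\psi_n$ by $1+o(1)$. So it is enough to prove the estimate for $U(t_n)$, with such a shift allowed.

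\emph{Step 2: a constant level.} Fix $h>0$ and let $u\asymp\sqrt{\log N}$. We claim that
\begin{equation}\label{block}
\PP\Big\{\max_{N\le n\le e^hN}U(t_n)>u\Big\}\sim\frac h2u\varphi(u).
\end{equation}
The times $t_n$ span an interval of length $h+o(1)$, so Pickands' theorem gives the upper bound. It also shows that $U$ exceeds $u+\eta/u$ on this interval with probability asymptotic to $e^{-\eta}\frac h2u\varphi(u)$. It remains to show, for each $\eta>0$, that the numbers
\[
r_n=\PP\Big\{U(t_n)\le u,\ \sup_{[t_n,t_{n+1}]}U>u+\eta/u\Big\}
\]
have sum $o(u\varphi(u))$.

We can write $U(t+t')=e^{-t'/2}\{U(t)+B(e^{t'}-1)\}$, with $B$ a Brownian motion independent of $U(t)$. So on an interval $[t,t+l]$ with $l\le1$, the process can exceed a positive level only if $U(t)+B^*$ does, where $B^*=\max_{[0,2l]}B$ has the law of $\sqrt{2l}\,|Z|$. Let $l_n=t_{n+1}-t_n$. If $l_n\le2/N$, then $r_n\le\PP\{B^*>\eta/u\}$ is smaller than any negative power of $N$. If $l_n\le u^{-2}$, the bound $\varphi(u-b)\le\varphi(u)e^{ub}$ gives
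\[
r_n\le\varphi(u)\,\EE[B^*e^{uB^*};B^*>\eta/u]\le\frac{u\varphi(u)}\eta\,\EE[(B^*)^2e^{uB^*}]\le C_\eta l_nu\varphi(u).
\]
On an interval of length $u^{-2}$, the level $u$ is exceeded with probability at most $\varphi(u)/u+\varphi(u)\EE[B^*e^{uB^*}]\le C\varphi(u)/u$. Covering longer gaps by such intervals shows that $r_n\le C_\eta l_nu\varphi(u)$ in all cases. Finally, $l_n\le1/N+\log(\sigma_n^2/\sigma_{n+1}^2)$. So the gaps with $l_n>2/N$ have total length at most $2\log(\sigma_N^2/\sigma^2)$, which tends to zero. This proves \eqref{block}.

\emph{Step 3: the moving level.} Divide $[N,RN]$ into a fixed number of blocks of equal logarithmic length $h$. On each block, $\psi_n$ varies by a factor of at most $e^{\kappa'h}+o(1)$. For the upper bound, apply \eqref{block} at the lowest level in each block, and add over the blocks and the two signs.

For the lower bound, take $h<1$, shorten each block to logarithmic length $h-h^2$, use its highest level, and apply Bonferroni's inequality. Two different choices of block and sign involve variables $\pm U(t)$ and $\pm U(t')$ with correlation at most $\rho=e^{-h^2/2}<1$. By the Borell--TIS inequality for their sum, both crossings occur with probability at most $\exp\{-(1+o(1))u_N^2/(1+\rho)\}=o(\psi_N)$. Both bounds are therefore $\{1+O(h)+o(1)\}\sum_{N\le n\le RN}\psi_n/n$. Let $h\to0$.
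\end{proof}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}\label{sec:T}
\begin{proof}[Proof of Theorem \ref{T2}]
We first prove both parts with $V_j(n)$ in place of $I_j(n)$.

\emph{Mean and variance.} Fix $N\le N'\le\infty$. For $j\notin T$, let $n_j$ be the first $n\ge N$ with $j\in\cN_n$. Let $F_j$ be the indicator that $V_j(n)>x$ for some $n\in[n_j,N']$. Put $P_j=\EE[F_j\mid\cG]$ and $D=\sum_jF_j$. On $\cA_N$, Lemma \ref{L6} gives
\begin{equation}\label{mean}
\EE[D\mid\cG]=\sum_{n=N}^{N'}\frac{m_n\psi_n}n+\sum_{j:\,n_j\le N'}o(\psi_{n_j}),
\qquad
\sum_{j:\,n_j\le N'}\psi_{n_j}\le C\sum_{n=N}^{2N'}\nu_n .
\end{equation}
The inequality follows from $\psi_k\le C\sum_{n=k}^{2k}\psi_n/n$ and \eqref{intensity}.

Given $\cG$, $F_j$ is an even function of the sequence of copies of $w_j$. So its Hermite expansion $\sum_lF_{j,l}$ has no term of degree one. For $i\ne j$, the Cauchy--Schwarz inequality and hypercontractivity give
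\[
|\mathrm{Cov}(F_i,F_j\mid\cG)|\le\sum_{l\ge2}|\rho_{ij}|^l\|F_{i,l}\|_2\|F_{j,l}\|_2\le\frac{\rho_{ij}^2}{\rho_0^2}(P_iP_j)^{1/(1+\rho_0)}.
\]
By the inequality of arithmetic and geometric means and Assumption \ref{A5},
\begin{equation}\label{cov}
\sum_{i\ne j}|\mathrm{Cov}(F_i,F_j\mid\cG)|\le C\sum_jP_j^{2/(1+\rho_0)} .
\end{equation}
In particular, $\mathrm{Var}(D\mid\cG)\le C\,\EE[D\mid\cG]$.

\emph{The divergent case.} Keep $N$ fixed and let $N'\to\infty$. Since $\sum_{n=N'}^{2N'}\nu_n\le C\mu_{N'}\to0$, \eqref{intensity} and \eqref{mean} give $\EE[D\mid\cG]\sim x^{-1}\sum_{n\le N'}\nu_n$ on $\cA_N$. Let $N_k'$ be the first index at which $\sum_{n\le N'}\nu_n\ge k^2$. By Chebyshev's inequality and the Borel--Cantelli lemma, applied given $\cG$, we have $D\sim k^2/x$ along $N_k'$, almost surely on $\cA_N$. Monotonicity of $D$ in $N'$ extends the asymptotic formula to all $N'$. The stages before $N$ involve only finitely many covariates, and $\bigcup_N\cA_N$ has probability one. This proves (a) for $V_j$.

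\emph{The convergent case.} Take $N'=\infty$ and let $N\to\infty$. Uniformly on $\cA_N$, we have $\EE[D\mid\cG]\sim x^{-1}\sum_{n\ge N}\nu_n\to0$. In particular $\max_jP_j\to0$, so the right side of \eqref{cov} is $o(\EE[D\mid\cG])$. Bonferroni's inequality gives $\PP\{D\ge1\mid\cG\}\sim\EE[D\mid\cG]$. The event $\cA_N^c$ is negligible, because $\sum_{n\ge N}\nu_n\ge\mu_N/C\ge1/N$. This proves (b) for $V_j$.

\emph{Return to the posterior.} Let $B_N$ be the event that, for some $n\ge N$, either $E_n$ fails, or $\Delta_n>\eta$, or $Y_n-Y_n^*>\eta$. Summing Lemma \ref{L5} over doublings,
\[
\PP(B_N)\le C_\eta\sum_{n\ge N}\frac{\mu_n}n(\mu_n+n^{-\delta}).
\]
This tends to zero by Assumption \ref{A3}, so almost surely $B_N$ fails for some $N$. In the convergent case it is also $o(\sum_{n\ge N}\nu_n)$.

Outside $B_N$, for large $n\ge N$, Lemma \ref{L3} gives $I_j(n)\le(1+\eta)V_j(n)+\eta$ for all $j\in\cN_n$. If $V_j(n)>\eta$, then $j$ attains $Y_n^*$. In that case $\sum_{i\ne j}V_i(n)\le\eta$, and so $I_j(n)\ge(1-\eta)V_j(n)/(1+3\eta)$. Given $0<x'<x<x''$, we can therefore choose $\eta$ so that
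\[
V_j(n)>x''\ \Longrightarrow\ I_j(n)>x\ \Longrightarrow\ V_j(n)>x' .
\]
Similarly, when $x=1$, the highest probability model is wrong if $Y_n^*>x''$ and correct if $Y_n^*\le x'$. Apply the results for $V_j$ at the levels $x'$ and $x''$, and let both tend to $x$ along sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
On $E_n$ we have $1/\Pr(M_{T_n}\mid\bm y)\le1+2Y_n+\Delta_n$. Since $\mu_n\to0$, parts (a) and (b) of Lemma \ref{L5} give convergence in probability. If $\sum\mu_n/n<\infty$, then $\sum_k\mu_{2^k}<\infty$. The same bounds and the Borel--Cantelli lemma then give (a).

Under the hypotheses of (b), Theorem \ref{T2}(a) shows that almost surely $D_N(x)\to\infty$ for every positive integer $x$. So at arbitrarily late stages some null covariate has $I_j(n)>x$, and at those stages $\Pr(M_{T_n}\mid\bm y)\le1/(1+x)$. Hence the lower limit is zero. The upper limit is one, because convergence in probability gives almost sure convergence along a subsequence.
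\end{proof}

\end{document}
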